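# On the gap between expected and true improvement in Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization is often stopped when the largest expected improvement (EI) falls below a threshold. Convergence proofs for EI rest on the same premise, that a small EI leaves little to gain. Under a Gaussian process (GP) prior this does not follow from pointwise confidence intervals, because the minimizer depends on the sample path. We determine the cost of this dependence in three results, each uniform over sampling rules and stopping times. First, for every Matérn prior, the probability that the largest EI is at most $\kappa$ while the remaining improvement exceeds $\lambda\kappa$ is at most $K(\log\lambda)^K/\lambda$. The constant does not depend on $\kappa$, the number of samples or the noise level, and the power of $\lambda$ is optimal. Second, for squared exponential priors and Matérn priors with smoothness $\nu>2$, the usual confidence bound holds at the minimizer with probability $1-\delta$ for the time-independent parameter $\beta=(2+o(1))\log(1/\delta)$. Third, for $\nu<2$ no time-independent parameter works: for small fixed $\delta$ and $T$ noisy samples, the optimal one is $(2+o(1))\log\log T$.

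## 1. Introduction

Bayesian optimization (BO) minimizes an expensive black-box function by fitting a Gaussian process (GP) to past evaluations. The problem is

$$\underset{x\in C}{\text{minimize}}\quad f(x),\tag{1.1}$$

where $C\subset\mathbb R^d$ is compact. Let $x^*$ be the minimizer and $f^*$ the minimum. After $t$ evaluations, let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation, and let $y_t^+$ be the best observation. The improvement at $x$ is $I_t(x)=\max\{y_t^+-f(x),0\}$, and the expected improvement $EI_t(x)$ is its posterior mean. The GP-EI algorithm samples where $EI_t$ is largest. That largest value, $EI_t^{\max}$, is also a standard stopping criterion [1, 2].

The quantity one wants to control is the error $r_t=y_t^+-f^*$, whose positive part is $\max_xI_t(x)$. The stopping rule therefore replaces a maximum of random variables by the maximum of their means. This paper asks how much is lost in that replacement.

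For noiseless objectives in a ball of the reproducing kernel Hilbert space (RKHS), only a constant factor is lost [3]. In [4], Wang, Wang, Chiang and Petra carry this argument to objectives sampled from a GP. They obtain a factor of the form $1/\Phi(-\sqrt\beta)$, where $\Phi$ is the standard normal distribution function and $\beta$ depends only on the failure probability. The proofs of their Theorems 4.2 and 4.6 rely on bounds such as

$$\mu_t(x^*)-f(x^*)\le\sqrt\beta\,\sigma_t(x^*).\tag{1.2}$$

These bounds are established there for a given point. The minimizer is not a given point, since it is selected for having a low value. At $t=0$, for instance, (1.2) reads $\min f\ge-\sqrt\beta$, which is very unlikely when the length scale is short. Hence $\beta$ must depend on the prior, and the question is whether it must also grow with $t$.

Other analyses avoid the issue with a union bound over a fine grid, following [5], which makes $\beta$ of order $\log t$. This is the approach of [6] for GP-EI and of [7] for stopping rules. In [8], Zheng shows that a band covering the whole domain needs, in the worst case, $\beta$ of order $\log t$ for Matérn kernels and $\log\log t$ for the squared exponential (SE) kernel. The resulting factor $1/\Phi(-\sqrt\beta)$ is a power of $t$ or of $\log t$, respectively. In [9], EI is replaced by a stopping criterion computed from simulated posterior paths.

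Several works study a sample path near its optimum. Quadratic growth for smooth priors is used in [10, 11, 12]. The expected number of near-optimal cells is bounded in [13] for Brownian motion and in [8] for smooth priors. Comparing near-optimality with optimality through a shift of the Gaussian measure goes back at least to [14]. We use all three ideas.

Our contributions are as follows. First, we prove for Matérn kernels of every smoothness $\nu>0$ that

$$\mathbb P\{EI_t^{\max}\le\kappa,\ r_t>\lambda\kappa\}\le K(\log\lambda)^K/\lambda .$$

Markov's inequality gives $1/\lambda$ for the improvement at one given point. Passing to the whole domain thus costs only a power of $\log\lambda$, however many samples are taken and however small $\kappa$ is. For the SE kernel the bound is $\lambda^{-1+o(1)}$.

Second, for the SE kernel and for $\nu>2$, we prove (1.2) with the time-independent parameter $\beta=(2+o(1))\log(1/\delta)$. By [8], no band over the whole domain has this property.

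Third, for $\nu<2$, we show that (1.2) requires exactly $\beta=(2+o(1))\log\log T$ over designs with $T$ noisy samples. For these kernels, the EI bound holds even though the confidence bound used to derive it fails.

Section 2 fixes the setting, and Section 3 contains the preliminary lemmas. The main theorems are proved in Section 4 and illustrated in Section 5. Section 6 concludes.

## 2. Bayesian optimization and expected improvement

### 2.1. Gaussian process

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$, which defines all distances and balls, and $\|\cdot\|$ for the Euclidean norm. The SE kernel is $k(x,x')=\exp(-\|x-x'\|^2/2\ell^2)$, and we assign it $\nu=\infty$. The Matérn kernel is

$$k(x,x')=\int e^{iw\cdot(x-x')}S(w)\,dw,\qquad S(w)=A\,(2\nu/\ell^2+\|w\|^2)^{-\bar\nu},\qquad\bar\nu=\nu+d/2,$$

with $A$ chosen so that $k(x,x)=1$. Its RKHS $\mathcal H_k$ is the Sobolev space $H^{\bar\nu}(\mathbb R^d)$. For $\psi(x)=\int\hat\psi(w)e^{iw\cdot x}dw$, the norm is given by $\|\psi\|_k^2=\int|\hat\psi|^2/S$.

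The observations are $y_i=f(x_i)+\epsilon_i$. Let $\mathcal F_t$ be generated by the first $t$ samples and an independent random seed. A *design* is any rule that chooses an $\mathcal F_t$-measurable $x_{t+1}\in C$. **Throughout, $t$ may be any almost surely finite stopping time.**

Given $\mathcal F_t$, the error $g=f-\mu_t$ is a centered GP with the usual posterior covariance $k_t$ [15]. In particular $k_t\preceq k$, meaning that $k-k_t$ is positive semidefinite. On $\mathcal H_k$, the posterior covariance operator is $(I+\sigma^{-2}\sum_ik(x_i,\cdot)\otimes k(x_i,\cdot))^{-1}$, where $\sigma^2$ is the noise variance. Hence every finite linear combination $\Lambda$ of point evaluations satisfies

$$\operatorname{Var}(\Lambda f\mid\mathcal F_t)=\sup_{\psi\in\mathcal B_t}(\Lambda\psi)^2,\qquad\mathcal B_t=\Big\{\psi:\|\psi\|_k^2+\sigma^{-2}\sum_{i\le t}\psi(x_i)^2\le1\Big\}.\tag{2.1}$$

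For $\sigma=0$, the constraint means $\|\psi\|_k\le1$ and $\psi(x_i)=0$ for all $i\le t$.

### 2.2. Expected improvement

Let $\phi$ be the standard normal density and $\tau(z)=z\Phi(z)+\phi(z)$. Then

$$EI_t(x)=\sigma_t(x)\,\tau\Big(\frac{y_t^+-\mu_t(x)}{\sigma_t(x)}\Big),\qquad EI_t^{\max}=\max_{x\in C}EI_t(x),$$

with $EI_t(x)=\max\{y_t^+-\mu_t(x),0\}$ if $\sigma_t(x)=0$. Our results allow the incumbent $y_t^+$ to be any $\mathcal F_t$-measurable number, such as the best observation or the best posterior mean. In all cases $r_t=y_t^+-f^*$.

The standardized error at the minimizer is

$$Z_t=\frac{\mu_t(x^*)-f^*}{\sigma_t^*},\qquad\sigma_t^*=\sigma_t(x^*).$$

By continuity, $g$ almost surely vanishes on the whole set $\{\sigma_t=0\}$, and we put $Z_t=0$ if $\sigma_t^*=0$. The best parameter in (1.2) is

$$\beta^*(T,\delta)=\inf\big\{\beta\ge0:\ \mathbb P\{Z_t>\sqrt\beta\}\le\delta\text{ for all designs and all stopping times }t\le T\big\}.$$

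### 2.3. Additional background

The following assumptions hold throughout.

**Assumption 2.1.** The objective $f$ is a continuous sample of $GP(0,k)$ on $\mathbb R^d$, where $k$ is an SE or Matérn kernel. The set $C\subseteq[0,1]^d$ is nonempty and compact.

**Assumption 2.2.** The $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, and are independent of $f$.

The letter $K$ denotes positive constants that may change from line to line. They depend only on $d$, $k$, and the auxiliary parameters $\alpha$ and $\varepsilon$ when these are present. Data-dependent points are selected measurably. A *cube of level $j$* is a closed dyadic subcube of $[0,1]^d$ with side $2^{-j}$.

The next lemma combines Anderson's inequality [16] with the Borell–TIS inequality [17].

**Lemma 2.3.** *Let $W(\psi)=\sup_l|\Lambda_l\psi|$, where the countably many $\Lambda_l$ are finite linear combinations of values and derivatives of $\psi$. Suppose $W(f)<\infty$ almost surely. Then $\varsigma:=\sup_{\|\psi\|_k\le1}W(\psi)\le2\,\mathbb EW(f)<\infty$. Moreover, every centered GP $\tilde g$ with covariance $\preceq k$ satisfies*

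$$\mathbb P\{W(\tilde g)>\mathbb EW(f)+L\}\le e^{-L^2/2\varsigma^2},\qquad L>0.$$

We also use Dudley's entropy bound and Slepian's inequality [17]. Finally, $f$ is almost surely in the Hölder space $C^\alpha([0,1]^d)$ for every noninteger $\alpha<\nu$ [18].

## 3. Preliminary results

### 3.1. EI properties

The first lemma recovers the factor $1/\Phi(-\sqrt\beta)$ of [4] from convexity. It also restricts $\sigma_t^*$, which is essential for rough kernels.

**Lemma 3.1.** *If $r_t>0$, then*

$$EI_t^{\max}\ge\Phi(-Z_t)\,r_t+\tau(-Z_t)\,\sigma_t^*\qquad\text{and}\qquad EI_t^{\max}\ge r_t-Z_t\sigma_t^*.$$

*Proof.* If $\sigma_t^*=0$, then $EI_t(x^*)=r_t$. Otherwise $EI_t(x^*)=\sigma_t^*\tau(r_t/\sigma_t^*-Z_t)$. Since $\tau'=\Phi$ is increasing, $\tau$ lies above its tangent at $-Z_t$, which gives the first inequality. The second follows from $\tau(z)\ge z$. ∎

### 3.2. Characterizations of prior sample paths

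For a Matérn kernel, put $q=\max\{1,\lfloor\nu\rfloor\}$. For an axis-parallel cube $Q$ of side $h$, let $\Pi_Q$ be tensor-product interpolation of degree $q$ at equispaced nodes that include the vertices. Define

$$W_Q(\psi)=h^{-\nu}\sup_Q|\psi-\Pi_Q\psi|.$$

For $\nu<2$, the operator $\Pi_Q$ is multilinear interpolation at the vertices.

**Lemma 3.2.** *For a Matérn kernel, $\mathbb EW_Q(f)\le K$ for every $Q$. Moreover,*

$$\sum_{j\in\mathbb Z}\ \sup_{Q\text{ of side }2^{-j}}W_Q(\psi)^2\le K\|\psi\|_k^2.\tag{3.1}$$

*Proof.* Let $e_x(w)=e^{iw\cdot x}-(\Pi_{[0,1]^d}e^{iw\cdot})(x)$. Interpolation reproduces polynomials of degree $q$. Hence, for $x,x'$ in a fixed bounded set,

$$|e_x(w)|\le K\min\{1,\|w\|^{q+1}\},\qquad|e_x(w)-e_{x'}(w)|\le K|x-x'|\min\{\|w\|,\|w\|^{q+1}\}.$$

Since $q+1>\nu$, it follows that

$$\int|e_x(w)-e_{x'}(w)|^2\|w\|^{-2\bar\nu}dw\le K|x-x'|^{\min\{\nu,1\}}.\tag{3.2}$$

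Write $Q=z+h[0,1]^d$. The process $h^{-\nu}(f-\Pi_Qf)(z+hx)$ vanishes at $x=0$. Because $S(w)\le A\|w\|^{-2\bar\nu}$, its increment variances are at most $A$ times (3.2). Dudley's bound gives the first claim.

For (3.1), let $a_i^2$ be the integral of $|\hat\psi|^2\|w\|^{2\bar\nu}$ over $2^i\le\|w\|<2^{i+1}$. If $Q$ has side $2^{-j}$, the Cauchy–Schwarz inequality on each shell gives

$$W_Q(\psi)\le K\sum_ia_i\,2^{(j-i)\nu}\min\{1,2^{(i-j)(q+1)}\}.$$

This is the convolution of $(a_i)$ with a summable sequence, and $\sum_ia_i^2\le A\|\psi\|_k^2$. Young's inequality completes the proof. ∎

Let $N_j(L)$ be the number of cubes of level $j$ that contain a point $x\in C$ with $f(x)\le f^*+L2^{-j\nu}$. The next lemma is our main tool. Its bound has no dependence on $j$, not even a logarithmic one.

**Lemma 3.3.** *For a Matérn kernel, all integers $j\ge0$ and $p\ge1$, and all $L\ge1$,*

$$\mathbb P\{N_j(L)>Kp\,(pL)^{d/\nu}\}\le e^{-p}.$$

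*Proof.* **Step 1: independent bumps.** Fix a smooth $b:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. Let $h=2^{-j}$, and let $b_Q$ be the copy of $b$ adapted to a cube $Q$ of level $j$. Divide the cubes that meet $C$ into $3^d$ classes according to their indices modulo 3.

Within a class the supports are disjoint, and for a constant $c\in(0,1]$,

$$\Big\|\sum_Qa_Qb_Q\Big\|_k^2\le c^{-2}h^{-2\nu}\sum_Qa_Q^2 .$$

To see this, use the Sobolev–Slobodeckij form of the $H^{\bar\nu}$ norm. At most one bump contributes at any point, at most two contribute at any pair of points, and each bump has squared norm at most $Kh^{-2\nu}$.

By duality, $c^2h^{2\nu}\sum_Qb_Q\otimes b_Q\preceq k$. For each class we may therefore write, in distribution,

$$f=f_0+ch^\nu\sum_Q\xi_Qb_Q,$$

where the $\xi_Q$ are i.i.d. standard normal and independent of $f_0$. Changing $\xi_Q$ shifts $f$ by a constant on $Q$ and leaves it unchanged on the other cubes of the class.

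**Step 2: passing to coarser cubes.** Put $M_j(L)=N_j(cL)$ and $\eta=1/(K_1p)$, where the integer $K_1$ is chosen below. Fix $J$ and let

$$a=\max_{j\le J}\|M_j(\eta)\|_{L^p}\in[1,\infty).$$

For $L\ge\eta$, let $i$ be the least integer with $2^{i\nu}\ge L/\eta$. If $i\le j$, each cube counted by $M_j(L)$ lies in a cube counted by $M_{j-i}(\eta)$. If $i>j$, then $M_j(L)\le2^{id}$. In both cases,

$$\|M_j(L)\|_{L^p}\le2^d(L/\eta)^{d/\nu}a,\qquad j\le J.\tag{3.3}$$

**Step 3: moderate coefficients.** Fix $j\le J$ and a class. Among the cubes of the class counted by $M_j(\eta)$, let $M'$ have $\xi_Q\ge-1/\eta$ and let $M''$ have $\xi_Q<-1/\eta$.

Suppose all cubes of a given set $P$ of size $p$ are counted by $M'$. Lower their coefficients by $2\eta$. The cubes of $P$ then have strictly smaller values of $\min_{Q\cap C}f$ than all other cubes of the class. These latter events are disjoint for different $P$. Also, $\phi(\xi)\le e^4\phi(\xi-2\eta)$ for $\xi\ge-1/\eta$. Summing over $P$ gives $\mathbb E\binom{M'}p\le e^{4p}$. Since $\binom np\ge(n/p)^p$ for $n\ge p$, we obtain $\|M'\|_{L^p}\le Kp$.

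**Step 4: very negative coefficients.** Suppose $\xi_Q\in[-L-1,-L)$ for an integer $L\ge1/\eta$, and raise $\xi_Q$ by $L$. This raises $f$ everywhere by between $0$ and $cLh^\nu$. Thus every cube previously counted by $M_j(\eta)$ is now counted by $M_j(L+1)$. On this interval, $\phi(\xi)\le e^{-L^2/2}\phi(\xi+L)$.

Now write $\mathbb EM_j(\eta)^p$ as the sum over classes of $\mathbb E[(M'+M'')M_j(\eta)^{p-1}]$. Apply Hölder's inequality to the terms with $M'$, and apply this change of variables to each cube in $M''$. The result is

$$\mathbb EM_j(\eta)^p\le Kp\,a^{p-1}+\sum_{L\ge K_1p}e^{-L^2/2}\,\mathbb EM_j(L+1)^p .$$

By (3.3), the last sum is at most $a^p\sum_{L\ge K_1p}e^{-L^2/2}\big(2^d(2L^2)^{d/\nu}\big)^p$. Since $p\le L/K_1$ in every term, this is at most $a^p/2$ for a $K_1$ depending only on $d$ and $\nu$.

Maximizing over $j\le J$ gives $a\le2Kp$, for every $J$. The lemma follows from (3.3) and Markov's inequality. ∎

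The next lemma quantifies the classical perturbation argument for uniqueness of the minimizer [19]. It also shows that $x^*$ is almost surely unique.

**Lemma 3.4.** *Given $\rho>0$, with probability at least $1-K\rho$ we have $f(x)-f^*\ge\rho|x-x^*|^2$ for all $x\in C$.*

*Proof.* Let $\|\psi\|_k=1$, so that $|\psi|\le1$. Write $f=f_0+\xi\psi$ with $\xi$ standard normal and independent of $f_0$. The function $F(z)=\min_C(f_0+z\psi)$ is concave and 1-Lipschitz, so the measure $-F''$ has mass at most 2.

Condition on $f_0$ and apply the Hardy–Littlewood weak type inequality. With probability at least $1-K/L$, the measure $-F''$ gives mass at most $2Lz$ to $[\xi-z,\xi+z]$ for every $z>0$. On this event $F'(\xi)=\psi(x^*)$ for any minimizer $x^*$, and for all $x\in C$ and real $z$,

$$f(x)+z\psi(x)\ge F(\xi+z)\ge f^*+z\psi(x^*)-2Lz^2 .$$

Optimizing over $z$ gives $f(x)-f^*\ge(\psi(x)-\psi(x^*))^2/(8L)$.

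Apply this to normalized multiples of $\psi_0(x)=e^{-\|x\|^2/2\ell^2}$ and of its products $\psi_1,\dots,\psi_d$ with the coordinates. These functions belong to $\mathcal H_k$ for all our kernels. The coordinates are the ratios $\psi_i/\psi_0$, so $|x-x'|\le K\max_i|\psi_i(x)-\psi_i(x')|$ on $[0,1]^d$. A union bound completes the proof. ∎

### 3.3. Characterizations of the posterior

On a small cube, the posterior error is nearly finite-dimensional.

**Lemma 3.5.** *There is $K_0\ge1$ such that, for $u\ge2$, each of the following holds with conditional probability at least $1-Ku^Ke^{-u^2/2}$ given $\mathcal F_t$.*

*(a) For a Matérn kernel and a given cube $Q$ of side $h$,*

$$|g(x)|\le(u-1/u)\sigma_t(x)+K_0uh^\nu\quad\text{for all }x\in Q.$$

*(b) For a noninteger $\alpha\in(2,\nu)$ and a given $\mathcal F_t$-measurable point $a\in C$,*

$$|g(x)|\le(u-1/u)\sigma_t(x)+K_0u|x-a|^\alpha\quad\text{for all }x\in C.$$

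*Proof.* Condition on $\mathcal F_t$ and write $g=g_1+g_2$. In (a), $g_1$ is the conditional expectation of $g$ given its values at the nodes of $Q$. In (b), it is the conditional expectation given the derivatives of order at most $\lfloor\alpha\rfloor$ at $a$.

In both cases $g_1(x)=\sum_{l\le n}\xi_lc_l(x)$, where $n\le K$, the $\xi_l$ are i.i.d. standard normal, and $\sum_lc_l(x)^2\le\sigma_t^2(x)$. Hence

$$|g_1(x)|\le\chi_n\sigma_t(x)\quad\text{for all }x,\qquad\chi_n=\Big(\sum_{l\le n}\xi_l^2\Big)^{1/2},\tag{3.4}$$

and $\mathbb P\{\chi_n>u-1/u\}\le Ku^Ke^{-u^2/2}$.

The remainder $g_2$ has covariance $\preceq k$. In (a) it vanishes at the nodes, so $\sup_Q|g_2|=h^\nu W_Q(g_2)$. In (b) its Taylor polynomial at $a$ vanishes, so $|g_2(x)|\le K\|g_2\|_{C^\alpha}|x-a|^\alpha$. By Lemmas 2.3 and 3.2, these seminorms are at most $Ku$ with probability at least $1-e^{-u^2}$. ∎

Next, we show that the data confine the minimizer to a few cubes at any prescribed scale.

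**Lemma 3.6.** *Consider a Matérn kernel, $u\ge2$ and a deterministic $s\in(0,1]$. Let $j$ be the least integer with $K_0u^22^{-j\nu}\le s/2$. There is an $\mathcal F_t$-measurable family $\mathcal Q$ of at most $Ku^K$ cubes of level $j$ such that*

$$\mathbb P\Big\{\sigma_t^*\le s,\ Z_t\le2u,\ x^*\notin\bigcup\mathcal Q\Big\}\le3e^{-u^2}.\tag{3.5}$$

*Consequently,*

$$\mathbb P\{s/2<\sigma_t^*\le s,\ u<Z_t\le2u\}\le Ku^Ke^{-u^2/2}.\tag{3.6}$$

*Proof.* Let $m$ be a posterior quantile of $f^*$ with

$$\mathbb P\{f^*>m\mid\mathcal F_t\}\le e^{-u^2}\le\mathbb P\{f^*\ge m\mid\mathcal F_t\}.$$

Put $U=\{x\in C:\sigma_t(x)\le s,\ \mu_t(x)\le m+2us\}$. If $\sigma_t^*\le s$, $Z_t\le2u$ and $f^*\le m$, then $x^*\in U$.

Let $L=4us2^{j\nu}$, so that $1\le L\le Ku^3$. Lemma 3.3 provides an integer $n\le Ku^K$ with $\mathbb P\{N_j(L)>n\}\le e^{-2u^2}$. Let $E\in\mathcal F_t$ be the event that $U$ meets more than $2n$ cubes of level $j$.

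On $E$, choose a point of $U$ in each of these cubes. At each chosen point, $g>2us$ has conditional probability at most $e^{-2u^2}/2$. By Markov's inequality, this occurs for at least half of the cubes with conditional probability at most $e^{-2u^2}\le e^{-u^2}/2$.

Thus, on $E$, with conditional probability at least $e^{-u^2}/2$, we have $f^*\ge m$ and more than $n$ cubes contain a point of $C$ where $f\le m+4us$. This implies $N_j(L)>n$. Therefore $\mathbb P(E)\le2e^{-u^2}$. Let $\mathcal Q$ be empty on $E$, and otherwise consist of the cubes that meet $U$. This proves (3.5).

For (3.6), apply Lemma 3.5(a) to every cube of $\mathcal Q$. If all these bounds hold, $x^*\in\bigcup\mathcal Q$ and $\sigma_t^*>s/2$, then

$$|g(x^*)|\le(u-1/u)\sigma_t^*+s/(2u)\le u\sigma_t^*.\qquad∎$$

## 4. Error analysis at the minimizer

The bound (3.6) controls one scale of $\sigma_t^*$, so it remains to count the scales that matter. In Section 4.1, a small EI leaves only $\mathcal O(u^2)$ of them. In Section 4.2, quadratic growth handles all fine scales of a smooth prior at once. In Section 4.3, we show that for a rough prior $(\log T)^{1-o(1)}$ scales can all contribute.

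### 4.1. Error bounds from the largest expected improvement

**Theorem 4.1.** *Let $k$ be a Matérn kernel with any $\nu>0$. There is $K$, depending only on $k$ and $d$, such that for every design, noise level, stopping time $t$ and incumbent,*

$$\mathbb P\{EI_t^{\max}\le\kappa,\ r_t>\lambda\kappa\}\le\frac{K(\log\lambda)^K}\lambda\qquad\text{for all }\kappa>0,\ \lambda\ge3.$$

*Proof.* Define $u_0$ by $\Phi(-u_0)=1/\lambda$. By enlarging $K$, we may assume $u_0\ge2$. On the event in question, Lemma 3.1 gives

$$Z_t>u_0,\qquad\frac\kappa{Z_t}\le\sigma_t^*\le\frac\kappa{\tau(-Z_t)}.$$

Suppose also that $u<Z_t\le2u$ for a given $u\ge u_0$. Then $\sigma_t^*$ lies in the deterministic interval $[\kappa/(2u),\kappa/\tau(-2u)]$, and also in $(0,1]$. We have

$$\tau(-2u)=\int_{-\infty}^{-2u}\Phi(z)\,dz\ge\Phi(-2u-1)\ge e^{-Ku^2}.$$

Hence the possible values of $\sigma_t^*$ are covered by $Ku^2$ intervals $(s/2,s]$ with $s\le1$, whatever $\kappa$ is.

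Apply (3.6) to each interval and sum over $u=2^iu_0$, $i\ge0$. The total is at most $Ku_0^Ke^{-u_0^2/2}$. Finally, $e^{-u_0^2/2}\le Ku_0/\lambda$ and $u_0^2\le2\log\lambda$. ∎

The theorem gives a guarantee on the true value of the returned point, with or without noise.

**Corollary 4.2.** *Let $k$ be a Matérn kernel, let $\hat x_t\in C$ be any $\mathcal F_t$-measurable recommendation, and take $y_t^+=\mu_t(\hat x_t)$. Let $t_\kappa$ be the first time that $EI_t^{\max}\le\kappa$. Given $\bar r>0$ and $\delta\in(0,1)$, the threshold*

$$\kappa=\frac{\bar r\,\delta}{K\log^K(e/\delta)}$$

*ensures $\mathbb P\{t_\kappa<\infty,\ f(\hat x_{t_\kappa})-f^*>\bar r\}\le\delta$ for every design.*

*Proof.* We have $f(\hat x_t)-f^*=r_t+g(\hat x_t)$ and $EI_t(\hat x_t)=\phi(0)\sigma_t(\hat x_t)$. Put $\lambda=\bar r/(2\kappa)$. On $\{EI_t^{\max}\le\kappa\}$, the conditional probability that $g(\hat x_t)>\lambda\kappa$ is at most $\Phi(-\phi(0)\lambda)$. Add the bound of Theorem 4.1 at $t=\min\{t_\kappa,n\}$ and let $n\to\infty$. The sum is at most $\delta$ for large enough $K$. ∎

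**Remark 4.3.** If $y_t^+$ is the best observation, then $r_t$ is nonincreasing. Theorem 4.1 at the stopping time $\min\{t_\kappa,T\}$ gives

$$\mathbb P\{r_T>\lambda\kappa\}\le\mathbb P\Big\{\min_{t\le T}EI_t^{\max}>\kappa\Big\}+\frac{K(\log\lambda)^K}\lambda .$$

Any rate for the smallest value of $EI_t^{\max}$ therefore transfers to $r_T$ with no time-dependent loss. This is the transfer needed in [4], with a constant that now depends on the prior.

### 4.2. Confidence bounds for smooth kernels

**Theorem 4.4.** *For every design, noise level, stopping time $t$ and $u\ge2$,*

$$\mathbb P\{Z_t>u\}\le\begin{cases}Ku^Ke^{-u^2/2},&\text{Matérn with }\nu>2,\\Ke^{-(1-\varepsilon)u^2/2},&\text{SE, for any fixed }\varepsilon\in(0,1).\end{cases}$$

*For these kernels, $\sup_T\beta^*(T,\delta)=(2+o(1))\log(1/\delta)$ as $\delta\to0$.*

*Proof.* It suffices to bound $\mathbb P\{u<Z_t\le2u\}$ and sum over dyadic multiples of $u$. By Lemma 3.4, at a cost of $Ke^{-u^2}$ we may assume

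$$f(x)-f^*\ge e^{-u^2}|x-x^*|^2\quad\text{for all }x\in C.\tag{4.1}$$

Fix a noninteger $\alpha\in(2,\nu)$. Let $Q$ be a cube that meets $C$ and whose side $h$ satisfies

$$3K_0u^3e^{u^2}h^{\alpha-2}\le1.\tag{4.2}$$

Apply Lemma 3.5(b) at a point $a$ that minimizes the *upper* confidence bound $\mu_t+u\sigma_t$ over $Q\cap C$. Suppose its conclusion holds, $x^*\in Q$ and $Z_t\le2u$. Then

$$f(a)\le\mu_t(a)+u\sigma_t(a)\le\mu_t(x^*)+u\sigma_t^*\le f^*+3u\sigma_t^*.$$

By (4.1), $|a-x^*|^2\le3ue^{u^2}\sigma_t^*$. By (4.2), it follows that $K_0u|a-x^*|^\alpha\le\sigma_t^*/u$. Lemma 3.5(b) at $x^*$ now gives $Z_t\le u$. We have shown that

$$\mathbb P\{\text{(4.1) holds},\ x^*\in Q,\ u<Z_t\le2u\mid\mathcal F_t\}\le Ku^Ke^{-u^2/2}.\tag{4.3}$$

**Case 1: SE kernel.** Cover $C$ by $K(u^3e^{u^2})^{d/(\alpha-2)}$ cubes that satisfy (4.2). Choose $\alpha$ so that $d/(\alpha-2)<\varepsilon/2$, and sum (4.3) over these cubes.

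**Case 2: Matérn kernel.** Let $s=2^{-i}$ with $i=\lceil Ku^2\rceil$, where $K$ is so large that the cubes of Lemma 3.6 satisfy (4.2). For the event $\sigma_t^*>s$, apply (3.6) to each of the $i$ dyadic scales above $s$. For the event $\sigma_t^*\le s$, use (3.5) and sum (4.3) over the at most $Ku^K$ cubes of $\mathcal Q$.

The tail bounds give the upper bound on $\beta^*$. The lower bound follows from $\mathbb P\{Z_0>u\}=\mathbb P\{f^*<-u\}\ge\Phi(-u)$. ∎

**Remark 4.5.** By Lemma 3.1, $Z_t\le u$ implies $r_t\le EI_t^{\max}/\Phi(-u)$. Thus, for $\lambda\ge3$, the probability $\mathbb P\{r_t>\lambda EI_t^{\max}\}$ is at most $K(\log\lambda)^K/\lambda$ for Matérn kernels with $\nu>2$, and at most $K\lambda^{-1+\varepsilon}$ for the SE kernel. For these kernels the threshold need not be fixed in advance. In particular, Corollary 4.2 holds for the SE kernel with $\kappa=\bar r\delta^{1+\varepsilon}/K$.

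Once the posterior is accurate everywhere, the constants become explicit.

**Proposition 4.6.** *Let $C=[0,1]^d$ and $2<\nu\le\infty$. Along any sequence of designs and stopping times with $\max_C\sigma_t\to0$ in probability,*

$$\limsup\mathbb P\{Z_t>u\}\le\mathbb P\{\chi_{d+1}>u\}\qquad\text{for all }u>0,$$

*where $\chi_{d+1}^2$ is chi-squared with $d+1$ degrees of freedom.*

*Proof.* Fix $u'\in(0,u)$, and let $a$ minimize $\mu_t+u'\sigma_t$ over $C$. Decompose $g=g_1+g_2$ as in Lemma 3.5, conditioning only on $g(a)$ and $\nabla g(a)$.

By Lemma 2.3, $g_2$ is bounded in probability in $C^\alpha$ for some $\alpha>2$. It tends to zero in probability in $L^2(C)$, because its conditional variance is at most $\sigma_t^2$. By the compact embedding $C^\alpha\subset C^2$, it also tends to zero in probability in $C^2$. With (3.4), this gives

$$|g(x)|\le\chi_{d+1}\sigma_t(x)+\zeta|x-a|^2\quad\text{on }C,$$

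where $\zeta\to0$ in probability.

Let $\rho>0$ be the quadratic growth constant of $f$ from Lemma 3.4. On $\{\chi_{d+1}\le u'\}$, the choice of $a$ gives $\rho|a-x^*|^2\le f(a)-f^*\le(u'+Z_t)\sigma_t^*$. Therefore $Z_t\le u'+(\zeta/\rho)(u'+Z_t)$, which implies $Z_t\le u$ once $\zeta/\rho$ is small enough. Let $u'\uparrow u$. ∎

### 4.3. The optimal confidence parameter for rough kernels

In this section $C=[0,1]^d$, $\sigma>0$ is fixed, and $k$ is a Matérn kernel with $\nu<2$. Let $p_0=\mathbb P\{x^*\in(0,1)^d\}$. This is positive because the prior has full support in the continuous functions on $C$.

We construct a design that leaves one unsampled cube near the minimizer at each of many scales. Two lemmas are needed. The first determines the posterior variance in such a cube. It is a form of the screening effect in kriging [20].

**Lemma 4.7.** *Let $X_n=(2^{-n}\mathbb Z^d\cap[-n,n]^d)\setminus(0,1)^d$. There is $v\in(0,\infty)$ such that, for every $\varepsilon>0$, some integer $n_0$ has the following properties for all cubes $B=z+h(0,1)^d$ with $h\le1/n_0$.*

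*(a) If $B$ contains no sample, then $\sigma_t(y)\ge(1-\varepsilon)vh^\nu$ for some $y\in B$.*

*(b) If $\sigma_t\le h^\nu/n_0$ on $z+hX_{n_0}$, then $\sigma_t\le(1+\varepsilon)vh^\nu$ on $\bar B$.*

*Proof.* Put $[\psi]^2=A^{-1}\int\|w\|^{2\bar\nu}|\hat\psi|^2\le\|\psi\|_k^2$ and $\psi_B=h^\nu\psi((\cdot-z)/h)$. Then $[\psi_B]=[\psi]$, and $\|\psi_B\|_k\to[\psi]$ as $h\to0$. Define

$$v=\sup\{\psi(x):\ x\in(0,1)^d,\ \psi\in\mathcal H_k,\ [\psi]\le1,\ \psi=0\text{ outside }(0,1)^d\}.$$

Clearly $v>0$. An admissible $\psi$ vanishes at the vertices, so $\psi(x)=\int\hat\psi\,e_x$, and (3.2) gives $v<\infty$. Part (a) follows from (2.1), using $\psi_B/\|\psi_B\|_k$ for a nearly extremal $\psi$.

By (2.1) and scaling, part (b) follows from this claim: for large $n$, every $\psi\in\mathcal H_k$ with $[\psi]\le1$ and $|\psi|\le1/n$ on $X_n$ satisfies $\psi\le(1+\varepsilon)v$ on $[0,1]^d$.

Suppose there are counterexamples $\psi_n$ for arbitrarily large $n$. Along a subsequence, $\|w\|^{\bar\nu}\hat\psi_n$ converges weakly in $L^2$ to some $\Psi$ with $\int|\Psi|^2\le A$. The multilinear interpolants of $\psi_n$ on $[0,1]^d$ tend to zero. By (3.2), $\psi_n$ therefore converges locally uniformly to

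$$\psi(x)=\int\Psi(w)\|w\|^{-\bar\nu}e_x(w)\,dw.$$

This limit is continuous, vanishes outside $(0,1)^d$, and has maximum at least $(1+\varepsilon)v$.

Take the centered second difference with unit step in the first coordinate. It annihilates multilinear polynomials and multiplies $e^{iw\cdot x}$ by $2\cos w_1-2$. Since $\nu<2$, the function $(2\cos w_1-2)\Psi\|w\|^{-\bar\nu}$ is integrable. Uniqueness of Fourier transforms gives $\hat\psi=\Psi\|w\|^{-\bar\nu}$ almost everywhere. As $\psi\in L^2$, we conclude that $\psi\in\mathcal H_k$ and $[\psi]\le1$. This contradicts the definition of $v$. ∎

Fix $\varepsilon\in(0,1/10)$ and the corresponding $n_0$. Let $u$ be a large integer, let $R=u^{K_2}$ for a sufficiently large integer constant $K_2$, and put $\Delta=f-f^*$. Call level $j$, with $h=2^{-j}$, *regular* if the following hold.

- **(R1)** The ball of radius $3Rh$ about $x^*$ lies in $C$.
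- **(R2)** $N_j(u^2)<R$.
- **(R3)** $\Delta(z)\le(1+\varepsilon/2)\Delta(z')+\sqrt u\,h^\nu$ whenever $z,z'$ lie within $2Rh$ of $x^*$ and $|z-z'|\le(n_0+1)h$.

**Lemma 4.8.** *If $u\to\infty$ and $J\ge u$, then $J^{-1}\sum_{j=1}^J\mathbb P\{j\text{ is regular}\}\to p_0$.*

*Proof.* If $x^*$ is interior, (R1) fails for only $\mathcal O(\log u)=o(J)$ levels. Otherwise it always fails. By Lemma 3.3 with $p=u$, condition (R2) fails with probability at most $e^{-u}$.

For (R3), fix a power of two $D>n_0+2$ with $\big(\frac{D+n_0+2}{D-n_0-2}\big)^d\le1+\varepsilon/2$. For $x\in2^{-J}\mathbb Z^d\cap C$, let $\omega_j(x)$ be the maximum of $W_Q(f)$ over cubes of side $2Dh$ whose centers lie in $h\mathbb Z^d$ within $3Rh$ of $x$. There are at most $KR^d$ such cubes, so Lemmas 2.3 and 3.2 give $\mathbb E\omega_j(x)^2\le K\log u$.

The quantity $(\sum_{j\le J}\omega_j(x)^2)^{1/2}$ is a seminorm of $f$ with mean at most $K\sqrt{J\log u}$. By (3.1), it is at most $K$ on the unit ball of $\mathcal H_k$. Lemma 2.3 and a union bound over the $(2^J+1)^d$ grid points show that, with probability $1-o(1)$,

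$$\max_x\sum_{j\le J}\omega_j(x)^2\le KJ\log u .$$

At the grid point nearest to $x^*$, we then have $\omega_j\le u^{1/4}$ for all but $o(J)$ levels.

Consider such a level that satisfies (R1). Given $z,z'$ as in (R3), let $Q\subset C$ be the cube of side $2Dh$ centered at the point of $h\mathbb Z^d$ nearest to $z'$. By the choice of $D$, each multilinear interpolation weight at $z$ is at most $1+\varepsilon/2$ times the corresponding weight at $z'$. Since $\Delta\ge0$ at the vertices,

$$\Pi_Q\Delta(z)\le(1+\varepsilon/2)\,\Pi_Q\Delta(z').$$

The interpolation error is at most $(2Dh)^\nu u^{1/4}$, so (R3) holds for large $u$. ∎

**Theorem 4.9.** *Let $C=[0,1]^d$, $\nu<2$, $\sigma>0$ and $0<\delta<p_0/2$. Then*

$$\beta^*(T,\delta)=(2+o(1))\log\log T\qquad\text{as }T\to\infty.$$

*The upper bound holds for every Matérn kernel and every $\delta\in(0,1)$.*

*Proof.* **Upper bound.** Taking a multiple of $k(x,\cdot)$ in (2.1) gives $\sigma_t^2(x)\ge(1+T/\sigma^2)^{-1}$ for $t\le T$. Sum (3.6) over the dyadic scales above this value and over dyadic multiples of $u$. We obtain

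$$\mathbb P\{Z_t>u\}\le K\log(2+T/\sigma^2)\,u^Ke^{-u^2/2},$$

which proves the upper bound.

**The design.** Put

$$\theta=\frac{1+9\varepsilon}{(1-\varepsilon)^2},\qquad n=\lceil e^{\theta^2u^2/2}\rceil,\qquad J=nu.$$

Split the levels $1,\dots,J$ into residue classes modulo $u$. By Lemma 4.8, some class $j_1<\dots<j_n$ has average probability of regularity at least $p_0-o(1)$. Let $h_i=2^{-j_i}$, so that $h_{i+1}=2^{-u}h_i$.

To *observe* a point means to evaluate it $\lceil\sigma^24^{(\nu+1)J}\rceil$ times, unless this has been done already. By (2.1), all later $\psi\in\mathcal B_t$ satisfy

$$|\psi|\le\sigma_t\le2^{-(\nu+1)J}\quad\text{at observed points.}\tag{4.4}$$

The design keeps a list of open dyadic cubes, called *holes*, which is initially empty. Stage $i=1,\dots,n$ applies three rules.

1. Observe all points of $h_i\mathbb Z^d\cap C$ that are not in a hole.
2. While some hole, of side $h$, contains a point where $\mu_t<\min_C\mu_t+(1+2\varepsilon)uvh^\nu$, delete it from the list and repeat rule 1. Let $t_i$ be the time at which this ends, and let $m_i=\min_C\mu_{t_i}$, attained at $a_i$.
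3. If $1<i<n$, look for an open dyadic cube of side $h_i$ whose closed $n_0h_i$-neighborhood lies in $C$ and meets no hole, and on which
$$(1+3\varepsilon)uvh_i^\nu\le\mu_{t_i}-m_i\le(1+7\varepsilon)uvh_i^\nu.$$
If there is such a cube, add the first one to the list.

The $t_i$ are stopping times bounded by $T_u=(2^J+1)^d\lceil\sigma^24^{(\nu+1)J}\rceil$, and $\log\log T_u=(1+o(1))\theta^2u^2/2$.

Holes contain no samples. The points required by Lemma 4.7(b) are observed in the stage after a hole is created. Thus both parts of that lemma apply to every hole present at time $t_i$, before rule 3.

At time $t_i$, the set $C$ is tiled by *cells*: the closures of the holes and the remaining cubes of level $j_i$. All their vertices have been observed. By (2.1), (3.1) and (4.4), a cell $Q$ of side $h$ satisfies

$$\sup_Q\sigma_{t_i}\le Kh^\nu,\qquad\sup_Q|g|\le h^\nu W_Q(g)+\Gamma.\tag{4.5}$$

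Here $g=f-\mu_{t_i}$, and $\Gamma$ is the maximum of $|g|$ over observed points. By (4.4), $\mathbb E[\Gamma\mid\mathcal F_{t_i}]\le K\sqrt J\,2^{-(\nu+1)J}=o(h_n^\nu)$.

Suppose, for a contradiction, that $\mathbb P\{Z_{t_i}>u\}\le\delta$ for all $i$. In Steps 1–3 we discard, for each $i$, finitely many events whose probabilities are $o(1)$ uniformly in $i$.

**Step 1: the minimizer avoids the holes.** The point $a_i$ is not in the closure of a hole. By (4.5), we may assume

$$f^*\le f(a_i)\le m_i+\sqrt u\,h_i^\nu.\tag{4.6}$$

Suppose $Z_{t_i}\le u$. If $x^*$ lies in the closure of a hole of side $h$, then rule 2 and Lemma 4.7(b) give $f^*\ge m_i+\varepsilon uvh^\nu$. Otherwise $\sigma_{t_i}^*\le Kh_i^\nu$. In either case,

$$Z_{t_i}\le u\quad\Longrightarrow\quad f^*\ge m_i-Kuh_i^\nu.\tag{4.7}$$

The first case is incompatible with (4.6), so $x^*$ lies in a cell of side $h_i$.

**Step 2: a hole is created.** Suppose that $1<i<n$, that $Z_{t_i}\le u$, and that $j_i$ is regular. We may assume $\Gamma\le h_i^\nu$.

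Let $V$ be the set of observed points where $\mu_{t_i}\le m_i+uh_i^\nu$. By (4.7), $\Delta\le u^2h_i^\nu$ on $V$. By (R2), $V$ has at most $2^dR$ points. By (R3), a vertex $z$ of the cell containing $x^*$ has $\mu_{t_i}(z)\le f^*+2\sqrt u\,h_i^\nu$. With (4.6), this shows that $z\in V$ and

$$|m_i-f^*|\le2\sqrt u\,h_i^\nu.\tag{4.8}$$

The cells within distance $3Rh_i$ of $V$ form an $\mathcal F_{t_i}$-measurable family of size at most $KR^{d+1}$. Each has $W_Q(g)>\sqrt u/2$ with conditional probability at most $Ke^{-u/K}$. By (4.5), we may therefore assume $|g|\le\sqrt u\,h^\nu$ on each of these cells, where $h$ is its side.

By (R1) and (R2), a coordinate segment of length $Rh_i$ starting at $x^*$ contains a point where $\Delta>u^2h_i^\nu$. It therefore contains a point $y$ with $\Delta(y)=(1+5\varepsilon)uvh_i^\nu$. Applying (R3) in both directions gives

$$(1+4\varepsilon)uvh_i^\nu\le\Delta\le(1+6\varepsilon)uvh_i^\nu$$

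on the ball of radius $(n_0+1)h_i$ about $y$.

This ball meets no hole. Such a hole would belong to the family above and have side $h\ge2^uh_i$, so rule 2 and (4.8) would give $\Delta\ge uvh^\nu/2$ on it. On a cell containing $y$, we have $|\mu_{t_i}-m_i-\Delta|\le3\sqrt u\,h_i^\nu$. The interior of this cell satisfies rule 3, so some hole $B_i$ is created.

**Step 3: the hole survives.** The hole $B_i$ is $\mathcal F_{t_i}$-measurable. For $t\ge t_i$,

$$\sup_{B_i\cup\{a_i\}}|\mu_t-\mu_{t_i}|\le\mathbb E\Big[\sup_{B_i\cup\{a_i\}}|f-\mu_{t_i}|\ \Big|\ \mathcal F_t\Big].$$

The right side is a nonnegative martingale whose initial value is at most $Kh_i^\nu$ by (4.5). By Doob's inequality, we may assume that it never exceeds $\sqrt u\,h_i^\nu$. Then rule 2 never deletes $B_i$. Moreover, (4.8) at stage $i$ and (4.6) at stage $n$ give

$$\mu_{t_n}\le m_n+(1+8\varepsilon)uvh_i^\nu\quad\text{on }B_i.\tag{4.9}$$

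Let $G\le n$ be the number of holes present at time $t_n$ that satisfy (4.9). Steps 1–3 show that $\mathbb EG/n\ge p_0-\delta-o(1)$. Hence

$$\mathbb P\{G\ge n/u\}\ge p_0-\delta-o(1).\tag{4.10}$$

**Step 4: some hole hides a lower value.** Condition on $\mathcal F_{t_n}$ and suppose $G\ge n/u$. In each of the $G$ holes $B_i$, Lemma 4.7(a) provides a point $z_i$ with $\sigma_{t_n}(z_i)\ge(1-\varepsilon)vh_i^\nu$. The variables

$$Y_i=\frac{\mu_{t_n}(z_i)-f(z_i)}{\sigma_{t_n}(z_i)}$$

are standard normal and jointly Gaussian.

The holes have distinct sides. Thus (3.1) and (4.4) give $\sum_ih_i^{-2\nu}\psi(z_i)^2\le K$ for all $\psi\in\mathcal B_{t_n}$. By (2.1), the correlation matrix of the $Y_i$ has operator norm at most $K$. Each row then has at most $K^2/\varepsilon^2$ entries above $\varepsilon$. A greedy selection yields at least $n/(Ku)$ variables with pairwise correlations at most $\varepsilon$.

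By Slepian's inequality, their maximum stochastically dominates $\sqrt\varepsilon\,\xi_0+\sqrt{1-\varepsilon}\max_{1\le l\le n/(Ku)}\xi_l$, for i.i.d. standard normal $\xi_l$. Since $\sqrt{2\log(n/Ku)}=(1+o(1))\theta u$, some $Y_i$ exceeds $(1-\varepsilon)\theta u$ with conditional probability $1-o(1)$. For this $i$, (4.9) and the definition of $\theta$ give

$$f^*\le f(z_i)\le m_n-\varepsilon uvh_i^\nu\le m_n-\varepsilon uv\,2^{u\nu}h_n^\nu .$$

By (4.7), this forces $Z_{t_n}>u$ when $u$ is large.

With (4.10), we obtain $\delta\ge p_0-\delta-o(1)$, contradicting $\delta<p_0/2$. Therefore $\beta^*(T_u,\delta)\ge u^2$ for all large integers $u$. Since $\beta^*$ is nondecreasing in $T$,

$$\liminf_{T\to\infty}\frac{\beta^*(T,\delta)}{\log\log T}\ge\frac2{\theta^2}.$$

Letting $\varepsilon\to0$ completes the proof. ∎

## 5. Illustrations of theory

The power of $\lambda$ in Theorem 4.1 cannot be improved in the generality stated. Take $t=0$ and the constant incumbent $-u$, so that $EI_0\equiv\kappa:=\tau(-u)$. Put $\lambda=1/(u\kappa)$. As $u\to\infty$, we have $1/\lambda\sim\phi(u)/u$, and a single point of $C$ already gives

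$$\mathbb P\{r_0>\lambda\kappa\}\ge\Phi(-u-1/u)=\frac{e^{-1}+o(1)}\lambda .$$

Proposition 4.6 gives numerical values. For $d=1$, we have $\mathbb P\{\chi_2>u\}=e^{-u^2/2}$, so the pointwise parameter $\beta=2\log(1/\delta)$ of [4] is asymptotically valid at the minimizer. At $\delta=0.1$, the asymptotic bound on $r_t/EI_t^{\max}$ is about $63$ for $d=1$ and about $161$ for $d=2$.

The table compares the dependence on the number $T$ of noisy samples, for $C=[0,1]^d$ and a small fixed $\delta$.

| Kernel | $\beta$ for the whole domain [8] | $\beta$ at the minimizer | Factor $\lambda$ for a fixed EI threshold |
|---|---|---|---|
| SE | $\Theta(\log\log T)$ | $\mathcal O(1)$ | $\mathcal O(1)$ |
| Matérn, $\nu>2$ | $\Theta(\log T)$ | $\mathcal O(1)$ | $\mathcal O(1)$ |
| Matérn, $\nu=2$ | $\Theta(\log T)$ | at most $(2+o(1))\log\log T$ | $\mathcal O(1)$ |
| Matérn, $\nu<2$ | $\Theta(\log T)$ | $(2+o(1))\log\log T$ | $\mathcal O(1)$ |

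The construction in Section 4.3 explains the last row. A confidence bound assigns the same risk, about $\Phi(-u)$, to a hole of any size, and these risks accumulate over scales. EI weights each risk by the size of the possible gain, so only a limited range of scales matters for a given threshold.

## 6. Conclusions

Under SE and Matérn priors, stopping when the largest EI falls below a fixed threshold bounds the true error, with probability $1-\delta$, by $\delta^{-1-o(1)}$ times that threshold. The factor is independent of the design, the noise level and the number of samples. The confidence bound at the minimizer is more delicate. It needs no time dependence for smooth kernels, and it needs $\beta\sim2\log\log T$ for $\nu<2$.

The results assume that the prior is correctly specified, and their probabilities average over that prior. Outside Proposition 4.6, the constants are not explicit and may be large in high dimension. The lower bound uses a specially constructed design, and we do not claim that GP-EI attains it. At $\nu=2$, Theorem 4.1 applies, but we have proved only an upper bound on $\beta^*$.
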